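# Ruin cycles and Fibonacci equilibria in periodic portfolio selection with present bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the periodic portfolio selection model of Hamaguchi and Tse, a sophisticated present-biased agent facing an unfavorable benchmark has exactly one return distribution that can be repeated in equilibrium. We ask which other equilibria the same game has. We find all of them under a monotonicity condition, which we derive from explicit inequalities on the parameters. The equilibrium is then unique if and only if the discount rate lies outside an explicit closed interval. In the interior of this interval, the equilibria that never choose certain bankruptcy correspond, up to one initial parameter, to the sets of dates whose gaps are at most an integer $L$. They are counted by the $L$-step Fibonacci numbers. The repeated distribution is there the worst equilibrium for every self. Barring ties, backward induction from a distant horizon leads instead to certain bankruptcy within $L+1$ periods. The monotonicity condition cannot be dropped: for a large Sharpe ratio and a suitable benchmark and discount rate, there are uncountably many strict equilibria outside the interval.

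**Keywords:** portfolio selection, quasi-hyperbolic discounting, S-shaped utility, non-stationary equilibrium, cycles, symbolic dynamics.

## 1 Introduction

A fund manager who cannot expect to meet the benchmark suffers at each review for as long as the fund exists. Such a manager may wish that the fund would fail next year, and yet be unwilling to bear its failure this year. Quasi-hyperbolic discounting ([11], [6]) produces exactly this conflict. A sophisticated manager, in the sense of [13], resolves it by playing a game against their future selves. What the manager does today then depends on when those selves are expected to give up, so the calendar may matter even though the market and the contract never change.

Tse and Zheng [14] introduced a model in which a manager receives an S-shaped utility from the performance of each period. Hamaguchi and Tse [4] added present bias. They define subgame perfect equilibrium for strategies that may vary with the date, and then solve for the *periodic* equilibria, whose returns are identically distributed. They prove that one exists. They also prove that its return distribution is unique when the benchmark is *unfavorable*, meaning that a single period of investment has negative value. In their Remark 2.8 they suggest that the game may have several equilibria in general. Other extensions of periodic evaluation, such as [16] and [1], use exponential discounting.

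We ask what the entire set of equilibria looks like in the unfavorable case, and whether the periodic equilibrium is representative of it.

Our first contribution is a classification. It holds under a monotonicity condition (Assumption 2), for which Corollary 4.3 gives three explicit sufficient conditions.

1. The equilibrium is unique if and only if the discount rate $\delta$ lies outside an explicit interval $[\delta_-,\delta_+]$ (Theorem 5.1).
2. For $\delta\in(\delta_-,\delta_+)$, an equilibrium that never chooses certain bankruptcy is determined by the dates on which the manager holds a digital option, and by one initial probability. The only restriction on these dates is that the waiting times are at most an integer $L$ (Theorem 5.2).

For the utility parameters of Tversky and Kahneman [15] and any present bias parameter $\beta\in[0.54,1)$, the condition holds throughout the interval in every market. Every value of $L$ then occurs for a suitable benchmark and discount rate (Section 6). If $L\ge2$, there are equilibrium cycles of every order and uncountably many equilibria that never become cyclic.

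Some condition is needed for the classification. For any $\beta\in(0,1)$, a second mechanism produces uncountably many strict equilibria with $\delta>\delta_+$ when the Sharpe ratio is large and the benchmark and discount rate are suitably chosen (Theorem 5.5).

Our second contribution concerns the status of the periodic equilibrium when $\delta\in(\delta_-,\delta_+)$, and needs no monotonicity. That equilibrium gives every self the lowest possible equilibrium value. Moreover, unless backward induction meets an exact tie, it is not a limit of finite-horizon equilibria. A manager with a long finite mandate bankrupts the fund within $L+1$ periods, on a date determined by the length of the mandate modulo $L+1$ (Proposition 5.4).

Cyclic behavior under time-inconsistency is not new in itself. The closest precedent is the task completion model of O'Donoghue and Rabin [9], [10], where a sophisticated agent plans to do an unpleasant task at regular intervals. Our ruin cycles are the portfolio counterpart of those plans. Nutz and Zhang [8] give a time-homogeneous stopping problem whose two equilibria are shifts of each other, and an equilibrium that is not a finite-horizon limit. Krusell and Smith [5] find many stationary savings rules, and Sorger [12] shows that a stationary rule can generate complicated state dynamics. Here scaling removes the state variable, and the complexity lies in the set of equilibria. We are not aware of an earlier description of this kind for a portfolio problem.

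As in Grandmont's study of overlapping generations [3], we read the equilibrium condition as a one-dimensional map running backwards in time. The map is not explicit, and its slope involves the second derivative of the value of a non-concave portfolio problem. The main technical step is a bound on this derivative, two forms of which are independent of the market (Theorem 4.2). We obtain it by varying the Lagrange multiplier so that the bankruptcy event stays fixed.

Section 2 recalls the model, and Section 3 derives the backward recursion. Section 4 studies the one-period problem. The main results are in Section 5 and are discussed in Section 6. Section 7 concludes, and the technical proofs are in the appendices.

## 2 The model

The model and the class of strategies are those of [4].

### 2.1 The economy and admissible strategies

The market is of Black–Scholes type, with interest rate $r$ and Sharpe ratio $\phi\ne0$. Period $n\in\mathbb N_0$ is $[n\tau,(n+1)\tau]$. The pricing kernel over the first period is
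$$Z=\exp\left(sG-r\tau-s^2/2\right),\qquad s:=|\phi|\sqrt\tau,$$
where $G$ is standard normal, with distribution function $\mathcal N$. The attainable one-period gross returns form the set
$$\mathcal Y:=\{Y\ge0 : Y\text{ is }\mathcal F_\tau\text{-measurable},\ \mathbb E[ZY]\le1\}.$$
A return with $\mathbb E[ZY]<1$ is attained by gambling away the surplus; see [4, Remark 2.2].

In each period, the amount held in the stock per unit of opening wealth is adapted to the Brownian increments of that period. We may therefore identify a strategy with its sequence $(Y_n)_{n\ge0}$ of gross returns. These are independent, and each is a time-shifted copy of an arbitrary element of $\mathcal Y$. Wealth at the evaluation dates satisfies $X_{n+1}=X_nY_n$.

### 2.2 Preferences

Let $U(x)=x^\alpha$ for $x\ge0$ and $U(x)=-k|x|^\alpha$ for $x<0$, where $\alpha\in(0,1)$ and $k\ge0$. Fix a benchmark $\gamma>0$ and a present bias parameter $\beta\in(0,1)$, and write $\rho:=e^{-\delta\tau}$. Self $n$, starting from $X_n=x>0$, has the reward
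$$J_n=\mathbb E\Big[\rho\,U(X_{n+1}-\gamma X_n)+\beta\sum_{i>n}\rho^{i-n+1}U(X_{i+1}-\gamma X_i)\Big].$$
The following assumption is in force throughout.

**Assumption 1.** $\delta>h:=r\alpha+\dfrac{\alpha\phi^2}{2(1-\alpha)}$.

Merton's problem gives $M:=\sup_{Y\in\mathcal Y}\mathbb E[Y^\alpha]=e^{h\tau}$. Hence $q:=\rho M<1$.

### 2.3 Equilibria

**Definition 2.1.** A strategy is an *equilibrium* if, for every $n\ge0$ and $x>0$, the return $Y_n$ maximizes $J_n$ when $(Y_i)_{i>n}$ is held fixed. Two equilibria are identified if their $n$-th returns have the same law for every $n$. An equilibrium is:

- *strict* if each $Y_n$ is the almost surely unique maximizer;
- *cyclic of order $N$* if the sequence of laws has least period $N$, and *periodic* if $N=1$;
- *viable* if it has no *ruin date*, that is, no $n$ with $Y_n=0$ almost surely.

The returns prescribed after a ruin date are never realized. They matter because they determine what a deviation on that date would be worth.

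## 3 Dynamic programming equation for non-periodic equilibria

For $\theta\in\mathbb R$, let
$$F(y;\theta):=U(y-\gamma)+\theta y^\alpha,\qquad \Phi(\theta):=\sup_{Y\in\mathcal Y}\mathbb E[F(Y;\theta)].\tag{3.1}$$
The function $\Phi$ is convex, non-decreasing and $M$-Lipschitz. If $Y$ is optimal at $\theta$, then $\mathbb E[Y^\alpha]$ is a subgradient of $\Phi$ at $\theta$.

The function $\rho\Phi(\theta)-\theta$ is strictly decreasing and has a unique zero $A$, whose sign is that of $\Phi(0)$. This is the exponential discounter's value, denoted by $A_{\exp}$ in [4]. The benchmark is *unfavorable* if $\Phi(0)<0$.

Given a strategy, put
$$u_n:=\mathbb E[U(Y_n-\gamma)]\in[-k\gamma^\alpha,M],\qquad \xi_n:=\mathbb E[Y_n^\alpha]\in[0,M],\qquad W_n:=\sum_{i\ge n}\rho^{i-n+1}u_i\prod_{j=n}^{i-1}\xi_j .$$
The next result extends the Bellman system of [4], itself modeled on [2], to strategies that vary with the date.

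**Proposition 3.1.** *A strategy is an equilibrium if and only if there is a bounded sequence $(\theta_n)_{n\ge0}$ such that each $Y_n$ is optimal in (3.1) at $\theta_n$ and*
$$\theta_{n-1}=\rho\big[\beta\Phi(\theta_n)+(1-\beta)\theta_n\xi_n\big],\qquad n\ge1.\tag{3.2}$$
*In that case $\theta_n=\beta W_{n+1}$, and the value of self $n$ is $\rho\Phi(\theta_n)x^\alpha$.*

*Proof.* Since $q<1$, the sequence $(W_n)$ is bounded. Independence and homogeneity give
$$W_n=\rho(u_n+\xi_nW_{n+1}),\qquad J_n=\rho x^\alpha(u_n+\beta W_{n+1}\xi_n).$$
Thus the strategy is an equilibrium exactly when each $Y_n$ is optimal at $\beta W_{n+1}$.

If $Y_n$ is optimal at $\theta_n$, then $\Phi(\theta_n)=u_n+\theta_n\xi_n$, and (3.2) reads $\theta_{n-1}=\rho(\beta u_n+\xi_n\theta_n)$. The sequence $\beta W_{n+1}$ solves this linear recursion. It is the only bounded solution because $\rho\xi_n\le q$. Both implications follow. ∎

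We call $\theta_n$ the *weights* of the equilibrium. They are determined by the laws of the returns, and are eventually cyclic whenever those laws are.

**Proposition 3.2.** *Let $(\theta_n)$ be the weights of an equilibrium.*

1. *If $\Phi(0)<0$, every $\theta_n$ lies in*
$$\mathcal I:=\Big[\frac{\beta A}{1-(1-\beta)q},\ \beta A\Big]\subset(-\infty,0).$$
2. *If $\Phi(0)\ge0$, the sequence $(\theta_n)$ is non-negative and monotone.*

*Proof.* Write $t:=\inf_n\theta_n$.

(1) From $W_n\le\rho\Phi(W_{n+1})$ we get $\sup_nW_n\le\rho\Phi(\sup_nW_n)$. Hence $W_n\le A$ and $\theta_n\le\beta A<0$. By (3.2),
$$t\ge\beta\rho\Phi(t)+(1-\beta)qt.$$
If $t\le A$, then $\rho\Phi(t)\ge t$ and the right side exceeds $t$, which is impossible. So $t>A$ and $\rho\Phi(t)\ge A$, and the lower bound follows.

(2) Here $\Phi(\theta)\ge M\min(\theta,0)$, so (3.2) gives $t\ge q\min(t,0)$. Hence $t\ge0$. For $\theta\ge0$ the optimizer in (3.1) is almost surely unique [4, Proposition 4.5]. Since subgradients are monotone, $\theta_n\le\theta_{n+1}$ implies $\xi_n\le\xi_{n+1}$, and therefore $\theta_{n-1}\le\theta_n$. The same is true of the reverse inequality. One of the two inequalities holds for infinitely many $n$, and hence for all $n$. ∎

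The weights can thus oscillate only under an unfavorable benchmark. Such a benchmark requires $k>0$ and $\gamma>e^{r\tau}$, as one sees by taking $Y=e^{r\tau}$ in (3.1).

## 4 Sensitivity of the one-period optimization problems

In this section $k>0$ and $\gamma>e^{r\tau}$. Define
$$\underline\theta:=-\big(1+k^{\frac1{1-\alpha}}\big)^{1-\alpha}<-1,\qquad \bar y:=\gamma\big(1+k^{-\frac1{1-\alpha}}\big),$$
$$\bar p:=\mathcal N\big(s+\mathcal N^{-1}(e^{r\tau}/\bar y)\big),\qquad \underline H:=\bar p\,\bar y^\alpha,\qquad K:=k\gamma^\alpha/|\underline\theta|.$$
The following facts come from [14] and from [4, Section 4 and Appendix A]. A short proof is included in Appendix A, because the next theorem uses its construction.

**Lemma 4.1.**

1. *For $\theta\le\underline\theta$ we have $\Phi(\theta)=-k\gamma^\alpha$. For $\theta<\underline\theta$ the only optimizer is $Y=0$.*
2. *At $\underline\theta$, the optimizers are the elements of $\mathcal Y$ with values in $\{0,\bar y\}$. Their success probabilities $\mathbb P(Y=\bar y)$ fill the interval $[0,\bar p]$.*
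3. *For $\theta\in(\underline\theta,0]$ we have $\Phi(\theta)>-k\gamma^\alpha$, and there is a unique optimizer $Y^\theta$. It satisfies $\mathbb E[ZY^\theta]=1$ and $H(\theta):=\mathbb E[(Y^\theta)^\alpha]>0$. Moreover $H(\underline\theta+)=\underline H$.*

Put
$$\chi:=\max\Big\{\frac\alpha{1-\alpha},\frac{1-\alpha}\alpha\Big\}.$$
Let $c>1$ be the maximizer of $x\mapsto((x-1)^\alpha+k)/x$ on $[1,\infty)$. With $d_s:=s+\mathcal N^{-1}(1/c)$, let
$$C(s):=\mathbb E\Big[\exp\Big(\tfrac{1+\alpha}{1-\alpha}\,s\,(d_s-G)\Big)\,\Big|\,G\le d_s\Big].$$
This number depends only on $(\alpha,k,s)$, and $C(s)\to1$ as $s\downarrow0$.

**Theorem 4.2.** *On $(\underline\theta,0)$, the function $\Phi$ is differentiable and $\Phi'=H$ is locally Lipschitz. For almost every $\theta$ in this interval,*
$$0\le|\theta|H'(\theta)\le\chi\,\Gamma(\theta)H(\theta),$$
*where $\Gamma(\theta)$ is the smallest applicable one of*
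$$\frac1{|\theta|^{1/(1-\alpha)}-1}\quad(\theta<-1),\qquad\quad \frac{|\theta|}{1-|\theta|}\quad(\theta>-1),\qquad\quad k^{-\frac1{1-\alpha}}C(s)\quad(\text{all }\theta).$$

The proof is in Appendix A. The first two bounds involve neither the market nor the benchmark.

We can now make the recursion (3.2) concrete. Set
$$b:=\rho\beta K\,\underline\theta=-\rho\beta k\gamma^\alpha,\qquad \ell:=\rho\big(\beta K+(1-\beta)\underline H\big)\underline\theta<b,$$
$$T(\theta):=\begin{cases}b,&\theta\le\underline\theta,\\ \rho\big[\beta\Phi(\theta)+(1-\beta)\theta H(\theta)\big],&\underline\theta<\theta\le0.\end{cases}$$
The map $T$ is continuous on $(\underline\theta,0]$ and jumps down at $\underline\theta$, with $T(\underline\theta+)=\ell$. For non-positive weights, (3.2) becomes
$$\theta_{n-1}=\begin{cases}T(\theta_n),&\theta_n\ne\underline\theta,\\ b-(b-\ell)\,\mathbb P(Y_n=\bar y)/\bar p,&\theta_n=\underline\theta.\end{cases}\tag{4.1}$$
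Almost everywhere on $(\underline\theta,0)$ we have $T'=\rho[H-(1-\beta)|\theta|H']$. By Theorem 4.2,
$$\rho H\,\big[1-(1-\beta)\chi\Gamma\big]\le T'\le q.\tag{4.2}$$
In particular,
$$T(\theta)\le\ell+q(\theta-\underline\theta),\qquad\underline\theta<\theta\le0.\tag{4.3}$$

The next assumption is used only where it is stated.

**Assumption 2.** $T$ is strictly increasing on $\mathcal I\cap(\underline\theta,0)$.

**Corollary 4.3.** *Let $\Phi(0)<0$ and $\omega:=1+(1-\beta)\chi$. Each of the following implies Assumption 2:*

- *(a) $\beta|A|\ge\omega^{1-\alpha}$;*
- *(b) $\beta|A|\le(1-(1-\beta)q)/\omega$;*
- *(c) $(1-\beta)\chi C(s)<k^{1/(1-\alpha)}$.*

*Under (c), $T$ is strictly increasing on all of $(\underline\theta,0]$. Condition (a) holds whenever $e^{\delta\tau}\le K$ and*
$$\beta^{\frac1{1-\alpha}}\big(1+k^{\frac1{1-\alpha}}\big)\ge1+(1-\beta)\chi.\tag{4.4}$$

*Proof.* The left side of (4.2) is positive if $|\theta|>\omega^{1-\alpha}$, if $|\theta|<1/\omega$, or if (c) holds. This proves the assertions about $T$. If $e^{\delta\tau}\le K$, then $-\rho k\gamma^\alpha=\rho K\underline\theta\le\underline\theta$. By Lemma 4.1 this number is a fixed point of $\rho\Phi$, so it equals $A$. Finally, (4.4) says that $\beta|\underline\theta|\ge\omega^{1-\alpha}$. ∎

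Condition (4.4) concerns preferences only. Condition (c) does not involve $\gamma$, $\delta$ or $r$, and it holds for all small $\phi^2\tau$ if $(1-\beta)\chi<k^{1/(1-\alpha)}$.

## 5 Solutions to the main problem

Define $\delta_-<\delta_+$ by
$$e^{\delta_-\tau}=\beta K,\qquad e^{\delta_+\tau}=\beta K+(1-\beta)\underline H.$$
Then $b-\underline\theta$ has the sign of $\delta-\delta_-$, and $\ell-\underline\theta$ has the sign of $\delta-\delta_+$.

If $\delta\le\delta_+$, then $\rho K>1$, because $\rho\underline H\le q<1$. The proof of Corollary 4.3 then gives
$$A=-\rho k\gamma^\alpha<\underline\theta,\qquad\beta A=b.\tag{5.1}$$
So for $k>0$, $\gamma>e^{r\tau}$ and $\delta\le\delta_+$, the benchmark is automatically unfavorable, and (4.4) implies Assumption 2.

**Theorem 5.1 (Uniqueness among all equilibria).** *Let $\Phi(0)<0$.*

1. *If $\delta<\delta_-$, the only equilibrium is $Y_n=0$ for all $n$.*
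2. *If $\delta_-\le\delta\le\delta_+$, there is a continuum of equilibria.*
3. *If $\delta>\delta_+$ and Assumption 2 holds, there is exactly one equilibrium. It is periodic, strict and viable.*

*Proof.* (1) By Proposition 3.2 and (5.1), $\theta_n\le b<\underline\theta$, so $Y_n=0$. Conversely, the constant sequence $b$ solves (4.1).

(2) Here $\underline\theta\in[\ell,b]$, so (4.1) allows $\underline\theta$ to precede itself. Fix any $n$ and take $\theta_i=\underline\theta$ for all $i\ge n$. Choose the success probability of $Y_n$ freely in $[0,\bar p]$, and solve (4.1) backwards to date $0$.

(3) Now $\ell>\underline\theta$. Since $T(0)=\rho\beta\Phi(0)<0$, the map $T$ has a fixed point in $(\underline\theta,0)$. This gives an equilibrium with the stated properties.

We claim that every equilibrium has $\theta_n>\underline\theta$ for all $n$. This is clear if $\min\mathcal I>\underline\theta$, so suppose otherwise. If $\theta_{n+1}\le\underline\theta$, then $\theta_n\ge\ell$ by (4.1). If $\theta_{n+1}>\underline\theta$, then $(\underline\theta,\theta_{n+1}]\subset\mathcal I$, and Assumption 2 gives $\theta_n>T(\underline\theta+)=\ell$. The claim follows.

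By Assumption 2 and (4.2), $T$ is $q$-Lipschitz on the interval $\mathcal I\cap(\underline\theta,0)$. The weights of any two equilibria therefore satisfy $|\theta_n-\theta_n'|\le q^j|\theta_{n+j}-\theta'_{n+j}|$ for all $j$, so they coincide. ∎

Suppose now that $\delta_-<\delta<\delta_+$, that is, $\ell<\underline\theta<b$. By (4.3),
$$T(\theta)\le\theta-(\underline\theta-\ell),\qquad\underline\theta<\theta\le0.\tag{5.2}$$
We may therefore define
$$L:=\min\{j\ge1:T^j(b)\le\underline\theta\}<\infty.$$
The points $b,T(b),\dots,T^L(b)$ form a cycle of $T$. Running through it backwards gives $L+1$ equilibria, which are shifts of one another and have a ruin date once every $L+1$ periods. We call them the *ruin cycles*.

Call $n$ a *digital date* of an equilibrium if $\theta_n=\underline\theta$.

**Theorem 5.2 (Classification).** *Let $\Phi(0)<0$ and $\delta_-<\delta<\delta_+$, and suppose Assumption 2 holds. There are unique numbers*
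$$\underline\theta=t_0<t_1<\dots<t_{L-1}<b\qquad\text{with }T(t_j)=t_{j-1}\text{ for }1\le j<L.$$
*For $1\le g\le L$, put $p_g:=\bar p\,(b-t_{g-1})/(b-\ell)$, so that $\bar p>p_1>\dots>p_L>0$.*

1. *The viable equilibria are in bijection with the pairs $(D,p)$ satisfying the following two conditions:*
   - *$D=\{n_0<n_1<\cdots\}\subset\mathbb N_0$ is infinite, $n_0\le L$, and $n_i-n_{i-1}\le L$ for all $i\ge1$;*
   - *$p\in(0,\bar p]$ if $n_0=0$, and $p\in(0,p_{n_0})$ otherwise.*

   *Here $D$ is the set of digital dates. The success probability is $p$ at $n_0$, and $p_{n_i-n_{i-1}}$ at $n_i$ for $i\ge1$. For $n_i<n<n_{i+1}$, the return is a copy of $Y^\theta$ with $\theta=t_{n-n_i}$. The returns before $n_0$ are determined by $p$ through (4.1).*

2. *Suppose also that $T^L(b)\ne\underline\theta$. Then the strict equilibria are exactly the $L+1$ ruin cycles. The remaining non-viable equilibria are exactly the strategies that follow a ruin cycle up to and including one of its ruin dates $n$, and continue with a viable equilibrium for which $\beta W_{n+1}\le\underline\theta$.*

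*Proof.* By (5.1), $\max\mathcal I=b$. The constant sequence $\underline\theta$ is a sequence of equilibrium weights, so $\underline\theta\in\mathcal I$. Assumption 2 therefore says that $T$ is strictly increasing on $(\underline\theta,b]$.

*Step 1: the numbers $t_j$.* For $x\le b$, let $e(x)$ be the least $j\ge0$ with $T^j(x)\le\underline\theta$. We show by induction on $j\le L-1$ that $\{e>j\}$ is an interval $(t_j,b]$, and that $T^j$ maps it continuously and strictly increasingly onto $(\underline\theta,T^j(b)]$.

This holds for $j=0$. If it holds for $j$, then $T^{j+1}$ maps $(t_j,b]$ continuously and strictly increasingly onto $(\ell,T^{j+1}(b)]$. When $j+1<L$, this map crosses $\underline\theta$ at a unique point $t_{j+1}\in(t_j,b)$, which completes the induction. When $j+1=L$, it is strictly below $\underline\theta$ on $(t_{L-1},b)$. Consequently, for $x<b$,
$$e(x)=j\ \text{ and }\ T^j(x)=\underline\theta\quad\Longleftrightarrow\quad j\le L-1\ \text{ and }\ x=t_j,\tag{5.3}$$
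$$e(x)>j\quad\Longleftrightarrow\quad j\le L-1\ \text{ and }\ x>t_j.\tag{5.4}$$
Applying (5.3) to $T(t_j)$ gives $T(t_j)=t_{j-1}$. Uniqueness follows from the injectivity of $T$ on $(\underline\theta,b]$.

*Step 2: viable equilibria.* In any equilibrium, $\theta_n\le\underline\theta$ for infinitely many $n$. Otherwise (5.2) would force $\theta_n$ to grow linearly.

In a viable equilibrium all weights are at least $\underline\theta$, so the set $D$ of digital dates is infinite. At a digital date $n\ge1$ the success probability is positive, so $\theta_{n-1}<b$ by (4.1).

If the previous digital date is $n-g$, then (5.3) applied to $x=\theta_{n-1}$ gives $g\le L$ and $\theta_{n-1}=t_{g-1}$. The success probability at $n$ is therefore $p_g$, and $\theta_{n-g+j}=t_j$ for $0\le j<g$.

If instead $n=n_0\ge1$, the requirement is $e(\theta_{n_0-1})>n_0-1$. By (5.4), this means $n_0\le L$ and $\theta_{n_0-1}>t_{n_0-1}$. The last inequality is equivalent to $p<p_{n_0}$.

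Conversely, each pair $(D,p)$ defines in this way a bounded solution of (4.1) with digital dates $D$ and no ruin date. Proposition 3.1 shows that it is an equilibrium.

*Step 3: non-viable equilibria.* If $n\ge1$ is a ruin date, then $\theta_n\le\underline\theta$ and $\theta_{n-1}=b$. The cycle through $b$ avoids $\underline\theta$, so (4.1) determines all earlier weights. The equilibrium thus follows a ruin cycle up to date $n$.

If there are infinitely many ruin dates, the equilibrium is a ruin cycle. If $n$ is the last one, the continuation is a viable equilibrium and $\beta W_{n+1}=\theta_n\le\underline\theta$. Conversely, this inequality makes $Y_n=0$ optimal, and the earlier returns of the ruin cycle are then optimal too.

Finally, by Lemma 4.1 an equilibrium is strict exactly when it has no digital date. The ruin cycles have none. By the first observation of Step 2, an equilibrium with no digital date has infinitely many ruin dates. ∎

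Under (4.4) or (c), the equality $T^L(b)=\underline\theta$ occurs only at isolated values of $\delta$; see Proposition 6.1.

**Corollary 5.3.** *In the setting of Theorem 5.2, consider the viable equilibria for which $n$ and $n+N$ are digital dates. They induce exactly $f_N$ different laws of $(Y_{n+1},\dots,Y_{n+N})$, where*
$$f_N=f_{N-1}+\dots+f_{N-L}\quad(N\ge1),\qquad f_0=1,\qquad f_N=0\quad(N<0).$$
*If $L=1$, every viable equilibrium agrees with the periodic one from date $2$ onwards. If $L\ge2$, there are viable cyclic equilibria of every order, and uncountably many viable equilibria that are not eventually cyclic.*

*Proof.* The laws correspond to the ways of writing $N$ as an ordered sum of gaps in $\{1,\dots,L\}$, which gives the recursion. If $L=1$, then $n_0\le1$ and all gaps equal $1$.

Let $L\ge2$. Order $1$ is given by $D=\mathbb N_0$ and $p=p_1$. For order $N\ge2$, start at $n_0=0$ with $p=p_2$, and repeat a block of $N-2$ gaps of length $1$ followed by one gap of length $2$. Finally, there are uncountably many admissible sets $D$, and only countably many of them are eventually cyclic. ∎

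We next compare the periodic equilibrium with the $N$-period game, in which rewards after time $N\tau$ are dropped.

**Proposition 5.4.** *Let $\Phi(0)<0$ and $\delta_-<\delta<\delta_+$. Assumption 2 is not required.*

1. *In the periodic equilibrium, every date is digital, with success probability $p_1=\bar p\,(b-\underline\theta)/(b-\ell)$. Each self has the value $-\rho k\gamma^\alpha x^\alpha$. In any equilibrium, the value of self $n$ is at least this large, and it is strictly larger unless $n$ is a digital date or a ruin date.*
2. *Solve the $N$-period game by backward induction, resolving any tie in favor of $Y=0$. There is an integer $j_0$ such that, for every $N>j_0$, the first ruin date is*
$$(N-1-j_0)\bmod(L+1).$$
*As $N\to\infty$, the date-by-date limit points of these equilibria are exactly the ruin cycles.*
3. *If the orbit of $0$ under $T$ avoids $\underline\theta$, no tie occurs and each $N$-period game has exactly one equilibrium. Under (c), with the other parameters fixed, this is so for all but countably many $\delta$.*

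*Proof.* (1) A periodic equilibrium has constant weights. By (5.2) and $b>\underline\theta$, the only constant solution of (4.1) is $\underline\theta$, with success probability $p_1$. The assertions about values follow from Proposition 3.1 and Lemma 4.1.

(2) The last self has weight $0$, and the computation in Proposition 3.1 gives $\theta_{N-1-j}=T^j(0)$. By (5.2) there is a least $j_0$ with $T^{j_0}(0)\le\underline\theta$, and then $T^{j_0+1}(0)=b$. Hence $n$ is a ruin date exactly when $N-1-n\in j_0+(L+1)\mathbb N_0$, and the returns up to date $N-1-j_0$ are those of a ruin cycle.

(3) Optimizers are unique away from $\underline\theta$, which gives the first assertion. The second is proved in Appendix B. ∎

The equilibria of Theorem 5.2(1) rely on indifference at the digital dates. The last result of this section produces the same patterns with no indifference and no discarded wealth.

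**Theorem 5.5 (Strict equilibria with prescribed patterns).** *Fix $\alpha,\beta,q\in(0,1)$, $k>0$, an integer $L\ge2$, and a number $\Delta$ with*
$$0<\Delta\sum_{j=0}^{L-1}q^{-j}<q(1-\beta).$$
*Given the market, choose $\delta$ and $\gamma$ so that*
$$e^{(h-\delta)\tau}=q,\qquad\beta k\gamma^\alpha+(1-\beta)e^{h\tau}=(1+\Delta)e^{\delta\tau}.$$
*For every sufficiently small $\varepsilon>0$ there is $s_1$ such that the following hold whenever $|\phi|\sqrt\tau\ge s_1$.*

1. *The benchmark is unfavorable, and $\delta>\delta_+$.*
2. *For every infinite $D\subset\mathbb N_0$ containing $0$ with gaps at most $L$, there is a strict viable equilibrium in which $|\theta_n+1|\le\varepsilon$ exactly when $n\in D$.*
3. *There are strict viable cyclic equilibria of every order.*

*In all these equilibria the budget constraint binds in every period.*

*Proof.* Put $\nu:=k\gamma^\alpha/M$. Then $q\beta\nu=1+\Delta-q(1-\beta)$, so $\nu$ is a constant greater than $1$.

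*Step 1: the limiting map.* Subadditivity of $y\mapsto y^\alpha$, applied separately for $y\le\gamma$ and $y\ge\gamma$, gives
$$|U(y-\gamma)+k\gamma^\alpha-y^\alpha|\le(1+k)\min(y,\gamma)^\alpha\le(1+k)\gamma^{\alpha/2}y^{\alpha/2}.$$
Merton's formula with exponent $\alpha/2$ yields
$$\sup_{Y\in\mathcal Y}\mathbb E[Y^{\alpha/2}]=M^{1/2}\exp\Big(-\frac{\alpha^2s^2}{4(1-\alpha)(2-\alpha)}\Big).$$
Since $\sup_Y(1+\theta)\mathbb E[Y^\alpha]=M(1+\theta)^+$, it follows that
$$\sup_\theta\Big|\frac{\Phi(\theta)}M+\nu-(1+\theta)^+\Big|\le(1+k)\sqrt{\nu/k}\,\exp\Big(-\frac{\alpha^2s^2}{4(1-\alpha)(2-\alpha)}\Big).$$
Thus $\Phi(0)<0$ for large $s$, and Section 4 applies. Derivatives of convergent convex functions converge wherever the limit is differentiable. For $z\ne0$ with $-1+z\in(\underline\theta,0)$, we obtain, as $s\to\infty$,
$$T(-1+z)+1\longrightarrow\begin{cases}q(1-\beta)-\Delta,&z<0,\\ qz-\Delta,&z>0.\end{cases}\tag{5.5}$$

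*Step 2: covering intervals.* Let $z_0=0$ and $z_j=(z_{j-1}+\Delta)/q$. The hypothesis on $\Delta$ says that $z_{L-1}<q(1-\beta)-\Delta$. For $0\le j<L$, let $E_j$ be the closed interval with center $-1+z_j$ and radius $\varepsilon(2/q)^j$. For small $\varepsilon$, these intervals are disjoint, lie in $(\underline\theta,0)$, and lie strictly between $-1+q\varepsilon-\Delta$ and $-1+q(1-\beta)-\Delta$.

The last two numbers are the limits in (5.5) of $T$ at the endpoints of $E_0$. For $j\ge1$, the limits at the endpoints of $E_j$ span an interval with the same center as $E_{j-1}$ and twice its radius. The map $T$ is continuous on $(\underline\theta,0)$, so for large $s$,
$$T(E_0)\supset E_0\cup\dots\cup E_{L-1},\qquad T(E_j)\supset E_{j-1}\quad(1\le j<L).$$

*Step 3: equilibria.* Given $D$, put $a_n:=n-\max(D\cap[0,n])$. Then $a_n<L$ and $T(E_{a_{n+1}})\supset E_{a_n}$. Choose $\theta_0\in E_0$, and then successively $\theta_{n+1}\in E_{a_{n+1}}$ with $T(\theta_{n+1})=\theta_n$. Proposition 3.1 and Lemma 4.1(3) give (2) and the assertion about the budget.

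For (3), we use the standard covering lemma (see [7]). If a continuous map sends each of the compact intervals $B_0,\dots,B_{N-1}$ over the next, cyclically, then it has an orbit of period $N$ visiting them in that order. Apply this to the gap patterns in the proof of Corollary 5.3. For $N\ge2$ the orbit visits $E_1$ once every $N$ steps, so its least period is $N$.

In particular, $T$ has a fixed point $\theta>\underline\theta$. By (4.3), $\ell-\underline\theta\ge(1-q)(\theta-\underline\theta)>0$. Hence $\delta>\delta_+$. ∎

## 6 Discussion and comparative statics

For $\delta\in(\delta_-,\delta_+)$, bankruptcy plays the role of the unpleasant task in [9] and [10]. By (5.1), an exponential discounter has weight $A<\underline\theta$ and goes bankrupt at once. The naive agent of [4] has weight $\beta A=b>\underline\theta$, and forever plans to do so in the next period.

A sophisticated self who expects certain bankruptcy in the next period also has weight $b$. Each further period of expected delay lowers the weight, and $L$ is the longest delay that a self strictly prefers to acting now. On a digital date the agent is indifferent about the fund's survival probability. That probability can then be chosen to leave any one of the preceding $L$ selves indifferent in turn. This choice among $L$ predecessors is the source of the Fibonacci recursion.

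**Proposition 6.1 (Comparative statics in the discount rate).** *Fix all parameters except $\delta$, with $k>0$, $\gamma>e^{r\tau}$ and $h<\delta_+$. Assume (4.4) or (c). On $(\max(h,\delta_-),\delta_+)$, the integer $L$ is non-decreasing in $\delta$ and tends to infinity as $\delta\uparrow\delta_+$. Its jumps have size one, and occur exactly where $T^L(b)=\underline\theta$. If $h\le\delta_-$, it takes every positive integer value.*

The proof is in Appendix B. Since $K\to\infty$ as $\gamma\to\infty$, the inequality $h\le\delta_-$ holds in any market once the benchmark is high enough.

The numbers $f_N$ grow like $\lambda_L^N$, where $\lambda_L\ge1$ solves $\sum_{g=1}^L\lambda^{-g}=1$. As $\delta$ crosses the interval, this growth rate moves from $1$ to the golden ratio and then increases towards $2$. Under the same hypotheses, the equilibrium is unique for $\delta$ slightly above $\delta_+$.

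**Example 6.2.** For the estimates $\alpha=0.88$ and $k=2.25$ of [15], condition (4.4) holds for all $\beta\in[0.54,1)$. Take
$$\beta=0.7,\quad r=0,\quad\phi=0.3,\quad\tau=\tfrac14,\quad\delta=0.4,\quad\gamma=1.3.$$
Then $h=0.33$, $K\approx1.2595$ and $\underline H\approx1.0233$, so that
$$e^{\delta_-\tau}\approx0.8817<e^{\delta\tau}\approx1.1052<e^{\delta_+\tau}\approx1.1887.$$
Using $H\ge\underline H$ and $|b|\approx1.795$ in (4.2), we get $0.91\le T'\le0.983$ on $(\underline\theta,b]$.

In the coordinate $(\theta-\underline\theta)/(b-\underline\theta)$, the point $\ell$ lies in $[-0.374,-0.373]$. Hence $T(b)$ lies in $[0.53,0.61]$, $T^2(b)$ lies in $[0.10,0.23]$, and $T^3(b)$ is negative. Thus $L=3$. The viable equilibria are counted by $1,2,4,7,13,24,\dots$, and there are four strict equilibria, one for each quarter in which the manager may choose to fail.

**Remark 6.3.** For $\delta\in(\delta_-,\delta_+)$ we have $p_1<\bar p$, so the budget constraint is slack in the periodic equilibrium. Many different events of probability $p_1$ can then carry the digital payoff. In this range, the uniqueness in [4, Proposition 5.4] holds for the law of the return but not almost surely. This is why Definition 2.1 identifies equilibria by their laws.

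## 7 Concluding remarks

Under an unfavorable benchmark and Assumption 2, the periodic equilibrium of [4] is the only equilibrium when $\delta\notin[\delta_-,\delta_+]$. In the interior of that interval it is one member of an explicit family. It has the lowest value for every self and, barring ties, is not selected by long finite horizons.

We have not classified the equilibria when Assumption 2 fails, and Theorem 5.5 shows that the answer must then be different. Strategies that react to past periods lie outside the class considered here, and may support further outcomes.

## Appendix A Proofs of Lemma 4.1 and Theorem 4.2

Primes on $F$ denote derivatives in $y$. We write $F(0)=-k\gamma^\alpha$, which does not depend on $\theta$.

*Proof of Lemma 4.1.* For $0<y\le\gamma$ we have $U(y-\gamma)+k\gamma^\alpha\le ky^\alpha<|\underline\theta|y^\alpha$. For $y>\gamma$, Hölder's inequality gives
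$$(y-\gamma)^\alpha+k\gamma^\alpha\le|\underline\theta|y^\alpha,$$
with equality only at $\bar y$. So $F(\cdot;\theta)$ is maximized only at $0$ when $\theta<\underline\theta$, and exactly on $\{0,\bar y\}$ when $\theta=\underline\theta$.

Among events of a given probability, the cheapest has the form $\{G\le d\}$, and
$$\mathbb E[Z;\,G\le d]=e^{-r\tau}\mathcal N(d-s).\tag{A.1}$$
This proves (1) and (2).

Now let $\theta\in(\underline\theta,0]$ and $a:=|\theta|$. A digital payoff shows that $\Phi(\theta)\ge F(0)+(\theta-\underline\theta)\underline H>F(0)$. For $y>\gamma$, with $w:=y/(y-\gamma)$,
$$F'=\alpha y^{\alpha-1}(w^{1-\alpha}-a),\qquad F''=-\alpha(1-\alpha)y^{\alpha-2}(w^{2-\alpha}-a).\tag{A.2}$$
On the interval where $w^{1-\alpha}>a$ we have $F''<0$, and $F'$ decreases from $\infty$ to $0$. Let $I(v,\theta)$, $v>0$, be its inverse there. It is smooth, and
$$\gamma<I(v,\theta)\le\gamma+(\alpha/v)^{1/(1-\alpha)}.\tag{A.3}$$
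The function $F$ is strictly convex on $[0,\gamma]$, grows sublinearly, and has $F'(\gamma+)=\infty$. Therefore $F(y)-vy$ attains its maximum, and can do so only at $0$ or at $I(v,\theta)$. Put
$$\psi(v,\theta):=F(I(v,\theta);\theta)-vI(v,\theta)-F(0),\qquad\text{so that}\quad\psi_v=-I,\quad\psi_\theta=I^\alpha.$$
Since $F(\bar y)>F(0)$, we have $\psi>0$ for small $v$. Since $\psi_v<-\gamma$, there is a unique zero $v=m(\theta)>0$, and it is smooth in $\theta$. With $y_0(\theta):=I(m(\theta),\theta)$,
$$m(\theta)=\max_{y>0}\frac{F(y;\theta)-F(0)}y,\qquad m'(\theta)=y_0^{\alpha-1},\tag{A.4}$$
and $y_0$ is the unique maximizer.

For $\eta>0$, consider the payoff
$$I(m(\theta)Z/\eta,\theta)\,\mathbf 1_{\{Z\le\eta\}}.$$
By (A.3), its price is finite and continuous in $\eta$. The price increases strictly from $0$ to a limit of at least $\gamma e^{-r\tau}>1$. Let $\eta(\theta)$ be the value at which it equals $1$, and let $Y^\theta$ be the corresponding payoff. Off the null set $\{Z=\eta(\theta)\}$, this payoff is the unique pointwise maximizer of $F(y)-\lambda Zy$ with $\lambda=m(\theta)/\eta(\theta)$. It is therefore the unique optimizer in (3.1).

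Finally, let $\theta\downarrow\underline\theta$. By (A.4), $m(\theta)\le(\theta-\underline\theta)\gamma^{\alpha-1}\to0$. The non-zero values $y$ of $Y^\theta$ satisfy $0<F'(y)\le m(\theta)$. They stay bounded because $w^{1-\alpha}>a\to|\underline\theta|>1$. By (A.2), $w^{1-\alpha}\to|\underline\theta|$ uniformly over these values, that is, $y\to\bar y$. The budget equation and (A.1) give $\mathbb P(Y^\theta>0)\to\bar p$. Hence $H(\theta)\to\underline H$. ∎

By (A.4), $m$ is convex, so $y_0$ is non-increasing. The limit just computed then gives
$$c\gamma=y_0(0)\le y_0(\theta)\le\bar y.\tag{A.5}$$

*Proof of Theorem 4.2.*

*Step 1: a majorant with a fixed bankruptcy event.* Fix $\theta_*\in(\underline\theta,0)$. Let $\eta:=\eta(\theta_*)$ and $\zeta:=Z/\eta$. For $\theta\in(\underline\theta,0)$, weak duality with the multiplier $m(\theta)/\eta$ gives
$$\Phi(\theta)\le\Psi(\theta):=F(0)+\frac{m(\theta)}\eta+\mathbb E\big[\psi(m(\theta)\zeta,\theta);\,\zeta\le1\big],$$
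with equality at $\theta_*$.

On $\{\zeta\le1\}$, write $y:=I(m(\theta)\zeta,\theta)\ge y_0$. Differentiating $F'(y;\theta)=m(\theta)\zeta$ gives $dy/d\theta=(\alpha y^{\alpha-1}-m'\zeta)/|F''(y)|$. Hence
$$\frac d{d\theta}\psi(m\zeta,\theta)=y^\alpha-m'\zeta y,\qquad\frac{d^2}{d\theta^2}\psi(m\zeta,\theta)=Q-m''\zeta y,$$
where
$$Q:=\frac{(\alpha y^{\alpha-1}-m'\zeta)^2}{|F''(y)|}.$$

*Step 2: a pointwise bound.* Let $w_0:=y_0/(y_0-\gamma)\ge w$. Since $\zeta=F'(y)/F'(y_0)$, equations (A.2) and (A.4) give
$$m'\zeta=y^{\alpha-1}R,\qquad R:=\frac{w^{1-\alpha}-a}{w_0^{1-\alpha}-a}\in(0,1].$$
We have $(\alpha-R)^2\le\chi\alpha(1-\alpha)$ and $w^{2-\alpha}-a\ge a(w-1)$. Therefore
$$aQ=\frac{a(\alpha-R)^2\,y^\alpha}{\alpha(1-\alpha)(w^{2-\alpha}-a)}\le\frac{\chi a\,y^\alpha}{w^{2-\alpha}-a}\le\frac{\chi y^\alpha}{w-1}=\chi y^\alpha\Big(\frac y\gamma-1\Big).\tag{A.6}$$
By (A.3) and (A.6), both derivatives in Step 1 are bounded, locally uniformly in $\theta$, by a constant times a negative power of $\zeta$. Such powers are integrable, so $\Psi$ is $C^2$. The budget equation removes the terms containing $m''$ at $\theta_*$, and leaves
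$$\Psi''(\theta_*)=\mathbb E[Q;\,\zeta\le1].$$

*Step 3: the three estimates.* All quantities are now evaluated at $\theta_*$, where $H=\mathbb E[y^\alpha;\zeta\le1]$. We show that
$$a\,\Psi''(\theta_*)\le\chi\Gamma(\theta_*)H(\theta_*).\tag{A.7}$$
If $a>1$, insert $w>a^{1/(1-\alpha)}$ into the second bound of (A.6). If $a<1$, insert $w>1$ into the first bound. This gives the first two forms of $\Gamma$.

For the third, write $F'(y)=\alpha(y-\gamma)^{\alpha-1}(1-aw^{\alpha-1})$. The last factor is positive and decreasing in $y$, so
$$y-\gamma\le(y_0-\gamma)\zeta^{-\frac1{1-\alpha}},\qquad\text{and hence}\qquad y\le y_0\,\zeta^{-\frac1{1-\alpha}}.$$
By (A.5), $y_0/\gamma-1\le k^{-1/(1-\alpha)}$. Also $H\ge y_0^\alpha\,\mathbb P(\zeta\le1)$. Write $\zeta=e^{-s(d-G)}$, which defines $d$. Then (A.6) gives
$$a\,\Psi''(\theta_*)\le\chi\,k^{-\frac1{1-\alpha}}\,H\;\mathbb E\Big[\exp\Big(\tfrac{1+\alpha}{1-\alpha}s(d-G)\Big)\,\Big|\,G\le d\Big].$$
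Given $G\le d$, the variable $d-G$ has density proportional to $\exp(xd-x^2/2)$ on $x\ge0$. This family has a monotone likelihood ratio, so the conditional expectation increases with $d$. The budget equation, (A.1) and (A.5) give
$$1\ge c\gamma e^{-r\tau}\mathcal N(d-s)\ge c\,\mathcal N(d-s).$$
Thus $d\le d_s$, and (A.7) is proved.

*Step 4: from $\Psi$ to $\Phi$.* A convex function that is touched from above by a differentiable function is differentiable at the point of contact. Since $\theta_*$ was arbitrary, $\Phi$ is $C^1$ on $(\underline\theta,0)$ with $\Phi'=H$. By (A.7), at every point of this interval,
$$\limsup_{t\downarrow0}\frac{\Phi(\theta+t)+\Phi(\theta-t)-2\Phi(\theta)}{t^2}\le\frac{\chi\Gamma(\theta)H(\theta)}{|\theta|}.$$
On any compact subinterval, the right side is bounded by some constant $B$. By Schwarz's criterion, a continuous function with non-positive upper second symmetric derivative is concave. Hence $\Phi(\theta)-B\theta^2/2$ is concave there. Together with the convexity of $\Phi$, this shows that $H$ is non-decreasing and locally Lipschitz. Wherever $H$ is differentiable, the quotient above converges to $H'(\theta)$, and the theorem follows. ∎

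## Appendix B Other proofs

On $(\underline\theta,0]$ we have $T=e^{-\delta\tau}S$, where $S(\theta):=\beta\Phi(\theta)+(1-\beta)\theta H(\theta)$. The function $S$ is continuous and independent of $\delta$. It is negative when $\Phi(0)<0$.

*Proof of Proposition 6.1.* By the proof of Corollary 4.3, $S$ is strictly increasing on $(\underline\theta,\beta\underline\theta]$. By (5.1), this interval contains $(\underline\theta,b]$ for every $\delta\in(h,\delta_+]$.

The number $b$ is continuous and strictly increasing in $\delta$. By induction on $j$, the set $\{\delta:L\ge j\}$ is empty or an open interval ending at $\delta_+$, and $T^j(b)$ is continuous and strictly increasing on it. In particular, $L$ is non-decreasing.

Consider a value of $\delta$ with $L=j$. If $T^j(b)<\underline\theta$, then $L$ is constant nearby. If $T^j(b)=\underline\theta$, then $L=j$ immediately to the left. Immediately to the right, $T^j(b)$ is slightly above $\underline\theta$, so $T^{j+1}(b)$ is close to $\ell<\underline\theta$ and $L=j+1$.

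At $\delta=\delta_+$ we have $\ell=\underline\theta$. Strict monotonicity and (4.3) then show that $T$ maps $(\underline\theta,b]$ into itself. By continuity, $L\to\infty$ as $\delta\uparrow\delta_+$.

If $h\le\delta_-$ and $\delta\downarrow\delta_-$, then $b\downarrow\underline\theta$. So $T(b)$ tends to the value of $\ell$ at $\delta_-$, which is below $\underline\theta$. Hence $L=1$ near $\delta_-$. ∎

*Proof of the second assertion of Proposition 5.4(3).* Under (c), $S$ is strictly increasing on $(\underline\theta,0]$. For each $j\ge1$, the number $T^j(0)$ is therefore strictly increasing in $\delta$ on the set where the earlier iterates exceed $\underline\theta$. It equals $\underline\theta$ for at most one such $\delta$. The same holds for $T^j(b)$.

The orbit of $0$ meets $\underline\theta$ only if $T^{j_0}(0)=\underline\theta$ or $T^L(b)=\underline\theta$. The exceptional set is thus countable. ∎
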